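# One Extra Action Separates Zero from Exponentially Many Transition Samples in Multi-agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Freihaut and Ramponi judge a recovered feasible reward set by the Nash gap of its equilibria in the true Markov game. Their sample bounds grow with the product of the action spaces, and we study when that product is necessary. Let the players have $A_1\ge\dots\ge A_n$ actions. If the expert is pure, or if $A_1-1\le\sum_{j\ge2}(A_j-1)$, the criterion can be met with no transition samples. If this inequality fails, even by one, then for a large number $S$ of states and small $\varepsilon$ a mixed expert requires
$$\Omega\Big(\frac{S^2\prod_iA_i}{(1-\gamma)^3\varepsilon^2}\Big)$$
transition samples. The bound applies to every algorithm whose model adds no edges between distinct states to the true transition graph. It holds even though the expert is known and the recovered reward may depend on the true dynamics. An upper bound matches it up to a constant whenever $\prod_iA_i\ge\sum_iA_i/(1-\gamma)$.

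## 1 Introduction

Inverse Reinforcement Learning (IRL) looks for rewards under which observed behavior is optimal. Many rewards qualify, so Metelli et al. (2021) proposed to estimate the whole feasible set. Games add a difficulty: a reward that makes the expert an equilibrium can have other equilibria, and these can be exploitable in the true game.

Freihaut and Ramponi (2025) build this difficulty into their definition of Multi-agent IRL (MAIRL). Each true feasible reward must have a recovered counterpart all of whose equilibria are approximate equilibria of the true game. For pure Nash experts they obtain a sample bound of order $S\prod_iA_i/((1-\gamma)^4\varepsilon^2)$, and for two regularized players a similar one. They support the product by an analogy with forward learning, but give no lower bound.

The analogy is not a reduction. In the inverse problem an equilibrium is already given, and the recovered reward can be tuned to cancel errors in the estimated dynamics. This leads to our first question.

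> **(Q1)** *When can the recovered reward make up for a wrong transition model?*

We show that it can do so completely for pure experts. The same holds for all Nash experts if no player has more degrees of freedom than the others combined. This part follows quickly from a classical theorem of Kreps (1981), and it raises a second question.

> **(Q2)** *Does MAIRL ever suffer from the curse of multi-agents?*

Our main result is that it does, as soon as Kreps's condition fails, for algorithms that respect the transition graph. Take $n-1$ players with two actions each. If the remaining player has $n$ actions, no transition samples are needed. If that player has $n+1$ actions, at least order $n2^nS^2/((1-\gamma)^3\varepsilon^2)$ are needed. Appendix A compares these results with earlier work.

## 2 Preliminaries

**Mathematical background.** We write $[k]=\{1,\dots,k\}$ and $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Recall that $\|p-q\|_1\le2h(p,q)$, that $h^2\le\mathrm{KL}$, and that $h^2$ is subadditive over products.

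**Markov games.** There are $n\ge2$ players and $S$ states. Player $i$ has actions $\mathcal A^i=\{0,\dots,A_i-1\}$, where $A_1\ge\dots\ge A_n\ge2$. The joint action space is $\mathcal A$, the transition kernel is $P$, and the discount factor is $\gamma$. Put
$$H=\frac1{1-\gamma},\qquad \Sigma=\sum_iA_i,\qquad L=\sum_{j\ge2}(A_j-1).$$
The action spaces are *balanced* if $A_1-1\le L$, and *unbalanced* otherwise. For two players, balanced means $A_1=A_2$. Rewards $R^i(s,a)$ lie in $[-1,1]$. Policies are stationary, and players randomize independently.

**Nash equilibrium.** Let $V^{i,\pi}_{P,R}(s)$ be the expected discounted return of player $i$. The Nash gap in the true game is
$$\mathcal E(\pi,R)=\max_{i,\,s,\,\tilde\pi^i}\Big[V_{P,R}^{i,(\tilde\pi^i,\pi^{-i})}(s)-V_{P,R}^{i,\pi}(s)\Big].$$
The set $\Pi^{\rm Nash}(P,R)$ of profiles with zero gap is nonempty (Fink, 1964). A profile $\pi$ belongs to it exactly when there are functions $V^i$ with
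$$V^i(s)=\max_{a^i}\ \mathbb E_{a^{-i}\sim\pi^{-i}(s)}\Big[R^i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^i(s')\Big]\tag{1}$$
and each $\pi^i(s)$ is supported on the maximizers.

**Multi-agent Inverse Reinforcement Learning.** The feasible set of an expert $\pi^*$ is $\mathcal R(P,\pi^*)=\{R:\pi^*\in\Pi^{\rm Nash}(P,R)\}$. A *transition query* at $(s,a)$ returns a draw from $P(\cdot\mid s,a)$. An *expert query* at $s$ returns a draw from $\pi^*(s)$. An algorithm queries adaptively and outputs a model $\hat P$ and a profile $\hat\pi$.

**Definition 2.1 (Optimality criterion; Freihaut and Ramponi, 2025, Definition 3.3).** An algorithm is $(\varepsilon,\delta)$-correct if, for every $(P,\pi^*)$, with probability at least $1-\delta$,
$$\sup_{R\in\mathcal R(P,\pi^*)}\ \inf_{\hat R\in\mathcal R(\hat P,\hat\pi)}\ \sup_{\pi\in\Pi^{\rm Nash}(\hat P,\hat R)}\mathcal E(\pi,R)\le\varepsilon,\tag{2}$$
and the same holds with the first two operators replaced by $\sup_{\hat R}\inf_R$.

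The second requirement always holds, because $R=0$ is feasible. We therefore work with (2). The original display defines equilibria by strict inequalities, which we read as the usual weak ones.

**Definition 2.2 (Conservative algorithms).** An algorithm is *conservative* if $\hat P(s'\mid s,a)>0$ with $s'\ne s$ implies $P(s'\mid s,a')>0$ for some $a'$. It *preserves absorbing states* if every absorbing state of $P$ is absorbing under $\hat P$.

The first property implies the second. Neither limits how an algorithm samples, or how it interpolates between joint actions. Any estimator that uses only successors observed at the same state is conservative. This includes the Uniform Sampling algorithm of Freihaut and Ramponi.

## 3 Feasible rewards without transition samples

This section answers (Q1).

**Theorem 3.1.** Let $0<\varepsilon\le H$. In each of the following cases there is a conservative algorithm that makes no transition queries.

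(a) For pure experts, it is $(0,0)$-correct with $S$ expert queries.

(b) For balanced action spaces and arbitrary experts, it is $(\varepsilon,\delta)$-correct with $O\big(SH^3(\Sigma+\log(S/\delta))/\varepsilon^2\big)$ expert queries.

The proof is in Appendix B. The algorithm declares every state absorbing, and some recovered reward then has $\hat\pi$ as its only equilibrium.

Part (a) reduces the earlier bound for pure experts to $S$ queries. It also shows that meeting the criterion does not certify that the two feasible sets are close. One might suspect that the criterion never depends on the dynamics, but the next section shows otherwise.

## 4 Is the product of the action spaces necessary?

### 4.1 A lower bound for unbalanced games

We now turn to (Q2).

**Theorem 4.1.** There are universal constants $c,C>0$ with the following property. Let the action spaces be unbalanced, $\gamma\ge1/2$ and $0<\varepsilon\le cH/L^2$. Consider an $(\varepsilon,1/2)$-correct algorithm that is told $\pi^*$ and makes at most $N$ transition queries.

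(a) If it is conservative and $S\ge C\Sigma\log n$, then
$$N\ge c\,\frac{S^2|\mathcal A|H^3}{\varepsilon^2}.$$

(b) If it preserves absorbing states and $S\ge Cn\Sigma\log^2n$, then
$$N\ge c\,\frac{S^2|\mathcal A|H^3}{\varepsilon^2\,\Sigma\log n}.$$

The proof is in Appendix C. Its main obstacle is that $\hat R$ in (2) may depend on $P$, so correctness does not imply that $\hat P$ is close to $P$. We proceed in three steps.

**Equilibria that no reward can remove.** In an absorbing state, the other players' incentives impose only $L$ linear conditions on the mixture of player 1. If the expert uses $L+2$ actions, every recovered reward therefore has a segment of equilibria. A suitable true reward forces the true value of player 2 to vary by order $H$ along this segment. The segments of different absorbing states can be combined freely.

**Testing one joint action.** We use one absorbing state as a switch that steers earlier play to a chosen joint action. The other absorbing states can then move within a subspace of small codimension without changing any incentive in the model. They must leave the true incentives almost unchanged too. By duality, the unknown part of the true transition vector is close to a low-dimensional subspace built from $\hat P$.

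**Bounding what the reward can contribute.** That subspace depends on $\hat R$ through only a few real parameters. Counting sign patterns shows that these parameters carry a small fraction of the information in $P$. The rest has to come from samples.

### 4.2 A matching upper bound

**Theorem 4.2.** Let $0<\varepsilon\le H$ and $\iota=\log(3S|\mathcal A|/\delta)$. For all action spaces there is a conservative $(\varepsilon,\delta)$-correct algorithm that makes
$$O\Big(\frac{S(S+\iota)H^3\,(|\mathcal A|+H\Sigma)}{\varepsilon^2}\Big)$$
transition queries and $O(S(\Sigma+\iota)H^4/\varepsilon^2)$ expert queries.

The proof is in Appendix D. When $S\ge\Sigma$ and $\delta$ is constant we have $\iota=O(S)$, so the three theorems combine without logarithmic factors.

**Corollary 4.3.** Fix $\delta\in(0,1/2]$. Let $\gamma\ge1/2$, $S\ge C\Sigma\log n$, $0<\varepsilon\le cH/L^2$ and $|\mathcal A|\ge H\Sigma$. The least number of transition queries of a conservative $(\varepsilon,\delta)$-correct algorithm is
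$$\begin{cases}0&\text{if }A_1\le L+1,\\[2mm] \Theta\Big(\dfrac{S^2\prod_iA_i}{(1-\gamma)^3\varepsilon^2}\Big)&\text{if }A_1\ge L+2.\end{cases}$$

For fixed $\gamma$ the condition $|\mathcal A|\ge H\Sigma$ can be dropped, since $\Sigma\le|\mathcal A|$.

Two comparisons with Freihaut and Ramponi follow. First, the product in their bound is needed for mixed Nash experts, but their linear dependence on $S$ cannot extend to those experts. Second, the proof of their Proposition 3.4 exhibits one feasible reward with an exploitable equilibrium. Below the sample size of Theorem 4.1, there is a true reward against which *every* recovered reward has one.

## 5 Conclusion and future work

Under the Nash gap criterion, one inequality between the action counts decides whether a conservative learner needs the dynamics. When it does, it must in the worst case learn a constant fraction of the joint transition table. Three questions remain open.

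**Arbitrary models.** Theorem 4.1 does not cover models that lead out of truly absorbing states. Such transitions could remove equilibria by artificial feedback. We do not know whether this avoids the exponential cost.

**Long horizons.** If $H\Sigma>|\mathcal A|$, the bounds differ by a factor of order $H\Sigma/|\mathcal A|$.

**Regularized experts.** Our lower bound uses the indifference of a mixed Nash expert. It does not address regularized games with several equilibria.

## Contents of Appendix

Appendix A discusses related work. Appendices B, C and D prove Theorems 3.1, 4.1 and 4.2. Appendix E collects three standard tools.

## A Related work

**Feasible reward sets.** Metelli et al. (2023) prove a single-agent lower bound, quadratic in $S$, for estimating the feasible set in Hausdorff distance. It does not transfer to (2): with one agent, rewarding the observed expert actions satisfies (2) without transition samples. Barbara et al. (2026) give optimal rates for feasible payoff sets in matrix games, and Liao et al. (2025) give guarantees for regularized zero-sum games. Bergerault et al. (2026) prove a minimax bound for strategic performance in normal-form Stackelberg games. Liu and Lin (2026) study identification from changes in kernels and rival policies. We know of no earlier lower bound for Definition 2.1.

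**Forward learning.** Zhang et al. (2020) show that the factor $A_1A_2$ is needed in zero-sum games when sampling is done without the reward. Jin et al. (2020) show that reward-free exploration needs a factor $S^2$. Rubinstein (2016) proves an exponential payoff-query bound for approximate Nash equilibria. None of these problems allows a correcting reward that depends on the true game, and Theorem 3.1 shows that this freedom can remove the cost entirely. Our instances borrow the near-uniform transitions of Jin et al. and Metelli et al. (2023), and the self-loops of Azar et al. (2013).

**Unique equilibria.** The balance condition comes from the work of Kreps (1974, 1981) on which mixed profiles can be unique equilibria. Wu et al. (2024) treat zero-sum Markov games. Lemma B.1 and the dimension count that starts Lemma C.3 belong to this classical theory. The new step is to turn the unavoidable equilibria into statistical tests of the transition model.

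## B Proofs for Section 3

We include a proof of the following fact for completeness.

**Lemma B.1 (Kreps, 1981).** If the action spaces are balanced, every fully mixed profile $p$ is the unique Nash equilibrium of some normal-form game.

*Proof.* Describe a profile $\pi$ by the coordinates $x_{(i,a^i)}=\pi^i(a^i)-p^i(a^i)$ for $a^i\ne0$. Player $i$ owns $d_i=A_i-1$ of them. With $d=\sum_id_i$, balance says $2d_i\le d$.

If $d$ is even, list the coordinates player by player and pair positions $m$ and $m+d/2$. Paired coordinates have different owners.

If $d$ is odd, then $2d_i\le d-1$ and $n\ge3$. Set aside one coordinate $e_i$ of each player $i=1,2,3$. Each player now owns at most $(d-3)/2$ of the remaining coordinates. For $i\ge4$ this follows from $4d_i\le d-1$ and $d_i\ge1$. Pair the remaining coordinates as before.

Choose $r>0$ so that every $x^i$ with $\|x^i\|_\infty\le r$ is a valid strategy, and let $\zeta=r^2/6$. For each pair $(e,f)$ put $g_e=x_f$ and $g_f=-x_e$. In the odd case also put
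$$g_{e_1}=\zeta x_{e_2},\qquad g_{e_2}=\zeta x_{e_3},\qquad g_{e_3}=-\zeta x_{e_1}.$$
The payoffs $U^i=\langle g^i,x^i\rangle$ are affine in each player's strategy, so they define a game. The point $x=0$ is an equilibrium.

At any equilibrium $U^i\ge r\|g^i\|_1$. The paired terms cancel in $\sum_iU^i$. In the even case this gives $g=0$, hence $x=0$. In the odd case,
$$r\|g\|_1\le\zeta(x_{e_1}x_{e_2}+x_{e_2}x_{e_3}-x_{e_3}x_{e_1})\le3\zeta.\tag{3}$$
Every paired coordinate thus has absolute value at most $r/2$. For $i\le3$ it follows that
$$g_{e_i}x_{e_i}\ge U^i-\tfrac r2\|g^i\|_1\ge\tfrac r2|g_{e_i}|.$$
So a nonzero $g_{e_i}$ forces $x_{e_i}$ to be nonzero with the same sign. Going once around the triangle reverses the sign, so all three coordinates vanish. Then (3) gives $g=0$ and $x=0$. ∎

*Proof of Theorem 3.1.* Let $\hat P$ make every state absorbing. The equilibria of $(\hat P,\hat R)$ are then the profiles that play an equilibrium of $\hat R(s,\cdot)$ at each $s$.

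(a) One query per state gives $\hat\pi=\pi^*$. Under $\hat R^i(s,a)=\mathbf 1\{a^i=\pi^{*i}(s)\}$, the expert is the only equilibrium.

(b) Let $\eta=\varepsilon/(4H^{3/2})$. By Lemma E.1, with probability $1-\delta$ the stated number of queries gives empirical marginals whose squared Hellinger errors sum to at most $\eta^2/2$ at every state. Mix in a sufficiently small amount of the uniform policy. This gives a fully mixed $\hat\pi$ for which the sum is at most $\eta^2$.

Apply Lemma E.2 to the profile itself and to each unilateral deviation. It gives $\mathcal E(\hat\pi,R)\le4H^{3/2}\eta=\varepsilon$ for every feasible $R$. Lemma B.1, with payoffs scaled into $[-1,1]$, gives an $\hat R$ whose only equilibrium is $\hat\pi$. ∎

## C Hardness result

We prove both parts of Theorem 4.1 together. Put
$$\xi=4\varepsilon/H,\qquad \alpha=4800\,\xi,\qquad k=\lfloor S/4\rfloor.$$
Take $c$ small enough that $\xi\le10^{-5}/L^2$. Then $\alpha<1/20$. Note that $n\le2L$, and that $A_j\le2L$ for $j\ge2$.

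### C.1 The instances

**States.** There is a set $\mathcal D$ of $D\le k$ decision states, with $D$ chosen in Section C.4. All other states are absorbing. Among them we name $z_0,\dots,z_k$ and $\bar z_0,\dots,\bar z_k$.

**Transitions.** The *targets* are the joint actions in $\mathcal T=\{b\in\mathcal A:b^2\ne0\}$, so $|\mathcal T|\ge|\mathcal A|/2$. An instance is indexed by $\omega\in\{\pm1\}^{\mathcal D\times\mathcal T\times[k]}$. Set $\omega_{s,a,l}=0$ for $a\notin\mathcal T$. From $s\in\mathcal D$, the kernel $P_\omega$ stays at $s$ with probability $\gamma$. Otherwise it draws the next state from
$$q(z_0\mid s,a)=\tfrac12\mathbf 1\{a^2\ne0\},\qquad q(\bar z_0\mid s,a)=\tfrac12\mathbf 1\{a^2=0\},$$
$$q(z_l\mid s,a)=\frac{1+\alpha\omega_{s,a,l}}{4k},\qquad q(\bar z_l\mid s,a)=\frac{1-\alpha\omega_{s,a,l}}{4k}\qquad(l\in[k]).$$

**Expert.** Since $A_1\ge L+2$, we can name distinct actions of player 1 as $+$, $-$, and $e(j,a^j)$ for $j\ge2$ and $a^j\ne0$. In absorbing states, player 1 gives probability $1/4$ to each of $+$ and $-$, and $1/(2L)$ to each $e(j,a^j)$. The other players mix uniformly. In decision states everyone plays $0$. Neither the expert nor the transition graph depends on $\omega$.

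**Rewards.** For each target $b$ we define a reward $R_b$. At $z\in\{z_0,\dots,z_k\}$, player 1 receives $0$ and player $j\ge2$ receives
$$R_b^j(z,a)=\mathbf 1\{a^j\ne0\}\Big(\mathbf 1\{a^1=e(j,a^j)\}-\frac1{2L}\Big)+\frac{\mathbf 1\{j=2\}}2\Big(\mathbf 1\{a^1=+\}-\mathbf 1\{a^1=-\}\Big).$$
All rewards vanish at the other absorbing states. Let $f(a)$ be the fraction of players $j\ne2$ with $a^j=b^j$. At $s\in\mathcal D$, set
$$R_b^j(s,a)=-\mathbf 1\{a^2=b^2,\ a^j\ne b^j\}\quad(j\ne2),\qquad R_b^2(s,a)=\begin{cases}0&a^2=0,\\-\gamma f(a)/10&a^2=b^2,\\-1&\text{otherwise.}\end{cases}$$

For a profile $\pi$ and an absorbing state $z$, write $w^j(z)=\mathbb E_{a\sim\pi(z)}R_b^j(z,a)$.

**Lemma C.1.** Each $R_b$ is feasible for $(P_\omega,\pi^*)$. If $\mathcal E(\pi,R_b)\le2\varepsilon$, then no player gains more than $\xi$ by deviating from $\pi$ in any of these one-shot games:

- at an absorbing state $z$, the game $R_b(z,\cdot)$;
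- at $s\in\mathcal D$, the game $U_s^j(a)=R_b^j(s,a)+\gamma\sum_zq(z\mid s,a)w^j(z)$.

*Proof.* Against expert opponents, every action has expected reward $0$ in absorbing states and at most $0$ in decision states. The expert earns $0$ everywhere, which proves feasibility.

The value at $z$ is $Hw^j(z)$, and the value at $s$ is $\mathbb E_{\pi(s)}U_s^j/(1-\gamma^2)$. A deviation at one state therefore multiplies its one-shot gain by at least $H/2$. ∎

### C.2 Equilibria in the absorbing states

In this section and the next, fix $\omega$ and an output $(\hat P,\hat\pi)$ that satisfies (2) for $P_\omega$. In both parts of the theorem, $\hat P$ preserves absorbing states.

**Lemma C.2.** For every absorbing $z$, player $j$ and set $E\subseteq\mathcal A^j$, we have $|\hat\pi^j(E\mid z)-\pi^{*j}(E\mid z)|\le\xi$.

*Proof.* The profile $\hat\pi$ is an equilibrium for every recovered reward. So (2) gives $\mathcal E(\hat\pi,R)\le\varepsilon$ for every feasible $R$. Choose $i\ne j$ and an action $x$ with $\hat\pi^i(x\mid z)\le1/2$. Let
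$$R^i(z,a)=\pm\mathbf 1\{a^i=x\}\big(\mathbf 1\{a^j\in E\}-\pi^{*j}(E\mid z)\big),$$
with all other rewards zero. Both signs give feasible rewards. For one of them, switching to $x$ gains at least $\frac H2|\hat\pi^j(E\mid z)-\pi^{*j}(E\mid z)|$. ∎

Now fix a target $b$. By (2), there is $\hat R\in\mathcal R(\hat P,\hat\pi)$ such that every equilibrium of $(\hat P,\hat R)$ has true gap at most $2\varepsilon$ under $R_b$. We call these *model equilibria*.

Any choice of one-shot equilibria of the games $\hat R(z,\cdot)$, one for each absorbing state, extends to a model equilibrium. To see this, replace the rewards at each absorbing state by the chosen equilibrium payoffs and apply Fink's theorem. Then restore the original rewards and the chosen play at those states. Condition (1) holds everywhere.

**Lemma C.3 (Unavoidable segments).** For each $l\in\{0,\dots,k\}$ there are equilibria $\pi_l(u)$ of $\hat R(z_l,\cdot)$, indexed by $u\in[-1/5,1/5]$, such that:

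1. under $\pi_l(u)$, the true payoff of player 2 is $w^2(z_l)=u$;
2. the payoff of each player $j$ in $\hat R(z_l,\cdot)$ is affine in $u$, with some slope $\sigma_l^j$.

*Proof.* Keep each player $j\ge2$ at $\hat\pi^j(z_l)$. Consider the mixtures $\mu_\tau=\hat\pi^1(z_l)+\tau d$, where $d$ is supported on the $L+2$ named actions. We impose two requirements on $d$. Its entries sum to zero. For every $j\ge2$ and $a^j\ne0$, the difference between the $\hat R^j$-payoffs of $a^j$ and $0$ does not depend on $\tau$. These are $L+1$ homogeneous linear equations, so there is a solution $d\ne0$.

By Lemma C.2, every named action has positive probability at $\tau=0$. Hence $\{\tau:\mu_\tau\ge0\}$ is a compact interval with $0$ in its interior. Each of its points gives an equilibrium of $\hat R(z_l,\cdot)$. Indeed, player 1 still uses only best responses, and the best responses of the others are unchanged. Each point extends to a model equilibrium, so Lemma C.1 applies to it.

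Fix $j\ge2$. Up to a common term, the true payoff of action $0$ is $0$, and that of $a^j\ne0$ is $\mu_\tau(e(j,a^j))-1/(2L)$. By Lemma C.2, each action of player $j$ has probability at least $1/(2A_j)$. The gain from a best response is thus at least $1/(2A_j)$ times the range of these payoffs. It follows that
$$\Big|\mu_\tau(e(j,a^j))-\frac1{2L}\Big|\le2A_j\xi\le4L\xi<\frac1{2L}.\tag{4}$$

At each endpoint of the interval some named action has probability zero. By (4), that action is $+$ or $-$. It cannot be the same at both endpoints, since its probability is affine in $\tau$ and positive at $0$.

The unnamed actions have total mass at most $\xi$. So at either endpoint, the other one of $+$ and $-$ has probability at least $1/2-4L^2\xi-\xi\ge0.49$. Together with (4), this shows that $w^2(z_l)$ exceeds $1/5$ at one endpoint and is below $-1/5$ at the other. All payoffs are affine in $\tau$, so we can reparametrize by $u=w^2(z_l)$. ∎

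### C.3 Equilibria in the decision states

For $u\in[-1/5,1/5]^k$, *absorbing play $u$* means $\pi_0(1/5)$ at $z_0$, $\pi_l(u_l)$ at $z_l$ for $l\in[k]$, and $\hat\pi$ at the other absorbing states. Fix a model equilibrium $\pi$ that extends absorbing play $0$. Define vectors $v_{s,j,a^j}\in\mathbb R^k$ by
$$v_{s,j,a^j}(l)=\sigma_l^j\sum_{a^{-j}}\hat P(z_l\mid s,a)\prod_{i\ne j}\pi^i(a^i\mid s).\tag{5}$$
In part (a), let $Y_s$ be the span of the $\Sigma$ vectors belonging to $s$. In part (b), let $Y_s$ be the span of the $D\Sigma$ vectors belonging to all decision states.

**Lemma C.4.** If $\|u\|_\infty\le1/5$ and $u\perp Y_s$, then some model equilibrium has absorbing play $u$ and plays $\pi(s)$ at $s$.

*Proof.* Passing from absorbing play $0$ to $u$ changes the model value of player $j$ at $z_l$ by $H\sigma_l^ju_l$. Hold the values at the decision states fixed. The expectation in (1) for $(s,j,a^j)$ then changes by $\gamma H\langle v_{s,j,a^j},u\rangle=0$.

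In part (b) this holds at every decision state, so we keep $\pi$ on all of $\mathcal D$. In part (a), no decision state leads to another under $\hat P$. We may therefore take any model equilibrium extending $u$ and replace its play at $s$ by $\pi(s)$. ∎

**Lemma C.5.** For every $s\in\mathcal D$ there is $y\in Y_s$ with $\operatorname{sign}y_l=\omega_{s,b,l}$ for at least $9k/10$ indices $l$.

*Proof.* Let $p_0$ and $p_b$ be the probabilities that $\pi^2(s)$ gives to $0$ and $b^2$. Let $\rho$ be the average over $j\ne2$ of $1-\pi^j(b^j\mid s)$. Put
$$\bar\omega_l=\mathbb E_{a^{-2}\sim\pi^{-2}(s)}\,\omega_{s,(b^2,a^{-2}),l}.$$
Under absorbing play $u$, the advantage of $b^2$ over $0$ for player 2 in the game $U_s$ is
$$g(u)=\frac{\gamma\rho}{10}+\frac{\gamma\alpha}{4k}\langle\bar\omega,u\rangle.\tag{6}$$
For every $u\perp Y_s$ with $\|u\|_\infty\le1/5$, Lemmas C.1 and C.4 give
$$p_0\,g(u)\le\xi,\qquad -p_b\,g(u)\le\xi.\tag{7}$$

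*The other players are close to the target.* Take $u=0$. Any action of player 2 other than $0$ and $b^2$ is worse than $0$ by at least $9/10$. Such actions have total mass at most $2\xi$, so $p_0\ge1/3$ or $p_b\ge1/3$.

If $p_0\ge1/3$, then (7) gives $\gamma\rho/10\le3\xi$.

If $p_b\ge1/3$, consider a player $j\ne2$ who replaces another action by $b^j$. The immediate reward rises by $p_b$. The continuation term falls by at most $\alpha/2$, because $q(z_0\mid s,a)$ does not depend on $a^j$. The net gain is at least $1/4$, so $\rho\le4\xi$.

In both cases $0\le\gamma\rho/10\le3\xi$. Hence $a^{-2}\ne b^{-2}$ has probability at most $n\rho\le60n\xi\le1/4$, and
$$\bar\omega_l\,\omega_{s,b,l}\ge1/2\quad\text{for all }l.\tag{8}$$

*Duality.* If $p_0\ge1/3$, then (7) bounds the second term of (6) above by $3\xi$. If $p_b\ge1/3$, it bounds that term below by $-6\xi$. Both $u$ and $-u$ are allowed, so in either case the term has absolute value at most $6\xi$. By $\ell_1$–$\ell_\infty$ duality and $\gamma\ge1/2$,
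$$\min_{y\in Y_s}\|\bar\omega-y\|_1=\max_{u\perp Y_s,\ \|u\|_\infty\le1}\langle\bar\omega,u\rangle\le5\cdot\frac{24k\xi}{\gamma\alpha}\le\frac k{20}.$$
By (8), each index with $\operatorname{sign}y_l\ne\omega_{s,b,l}$ contributes at least $1/2$ to this distance. A minimizer has at most $k/10$ such indices. ∎

### C.4 Proof of Theorem 4.1

**A short list of candidates.** Let $M=|\mathcal T|Dk$ be the length of $\omega$. Apply Lemma C.5 to every target $b$, each with its own recovered reward. We obtain a vector in $\mathbb R^M$ whose signs agree with $\omega$ in at least $0.9M$ places.

By (5), each entry of this vector is a polynomial of degree at most $n+1$ whose coefficients depend only on $\hat P$. For each target, the variables are:

- the $nk$ slopes $\sigma_l^j$;
- the $D\Sigma$ probabilities $\pi^i(a^i\mid s)$;
- the coefficients of the linear combinations, which number $D\Sigma$ in part (a) and $D^2\Sigma$ in part (b).

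Let $p$ be the total number of variables. Let $\mathcal L(\hat P)$ be the set of sign vectors obtained as these variables range over $\mathbb R^p$. This list is defined for every $\hat P$ and depends on nothing else.

Choose a universal $c_0\in(0,1/2)$ such that $0<r\le c_0/\log n$ implies $r\log(8e(n+1)/r)\le1/10$ for all $n\ge2$. In part (a), take $D=k$, so that $p/M=(2\Sigma+n)/k$. In part (b), take $D=\lfloor c_0k/(4\Sigma\log n)\rfloor$, so that $p/M\le2D\Sigma/k+n/D$. For large $C$, the assumption on $S$ gives $p/M\le c_0/\log n$ in both cases. Lemma E.3 then yields
$$|\mathcal L(\hat P)|\le e^{M/10}.$$

**Change of measure.** Draw $\omega$ uniformly. Under $\mathbb P$, run the algorithm on $P_\omega$. Under $\mathbb Q$, run it independently of $\omega$ on the kernel $P_0$ in which all signs are replaced by zero. Let $G$ be the event that some member of $\mathcal L(\hat P)$ agrees with $\omega$ in at least $0.9M$ places.

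Correctness gives $\mathbb P(G)\ge1/2$. Hoeffding's inequality and a union bound give
$$\mathbb Q(G)\le e^{M/10}e^{-2(0.4)^2M}=e^{-0.22M}.$$
By data processing, and since $M\ge70$ for large $C$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(G)\log\frac1{\mathbb Q(G)}-\log2\ge\frac M{10}.$$

For a single transition query, the KL divergence from $P_\omega$ to $P_0$ is at most their $\chi^2$ divergence, which is at most $(1-\gamma)\alpha^2/2$. The expert carries no information about $\omega$. The chain rule therefore gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le N\alpha^2/(2H)$, and
$$N\ge\frac{MH}{5\alpha^2}\ge\frac{Dk\,|\mathcal A|\,H^3}{10\cdot19200^2\,\varepsilon^2}.$$
The two choices of $D$ give parts (a) and (b). ∎

## D Proof of the upper bound

Put $\eta_1=\varepsilon/(8H^{3/2})$ and $\eta_2=\varepsilon/(8H^2)$, and let
$$m_0=\lceil8(\Sigma+\iota)/\eta_2^2\rceil,\qquad m_1=\lceil2(S+\iota)/\eta_1^2\rceil,\qquad m_2=\lceil2(S+\iota)/\eta_2^2\rceil.$$

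**Algorithm.** Query the expert $m_0$ times at each state, and let $\hat\pi$ be the product of the empirical marginals. Then make
$$m(s,a)=m_1+\Big\lceil m_2\sum_i\hat\pi^{-i}(a^{-i}\mid s)\Big\rceil$$
transition queries at each $(s,a)$. Let $\hat P$ be the empirical kernel, which is conservative. The number of transition queries is at most $S|\mathcal A|(m_1+1)+S\Sigma m_2$, as claimed.

**Good event.** With probability at least $1-\delta$, for all $s$, $a$ and $i$,
$$h\big(\hat P(\cdot\mid s,a),P(\cdot\mid s,a)\big)\le\eta_1,\qquad\|\hat\pi(s)-\pi^*(s)\|_1\le\eta_2,$$
$$\Big\|\sum_{a^{-i}}\hat\pi^{-i}(a^{-i}\mid s)\,(\hat P-P)(\cdot\mid s,a)\Big\|_1\le\eta_2.$$
By Lemma E.1, each of the first two families fails with probability at most $\delta/3$.

For the third, condition on $\hat\pi$. The estimate is a weighted average of independent samples. The weights sum to one and are at most $1/m_2$. By Hoeffding's inequality, the inner product of the error with a fixed sign vector exceeds $\eta_2$ with probability at most $e^{-m_2\eta_2^2/2}\le e^{-S-\iota}$. A union bound over $2^S$ sign vectors and $S\Sigma\le S|\mathcal A|$ triples $(s,i,a^i)$ gives $\delta/3$.

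**Correctness.** Let $R$ be feasible, with expert values $V^i$. Define
$$\Delta^i(s,a^i)=\mathbb E_{\pi^{*,-i}(s)}\big[(R^i+\gamma PV^i)(s,a)\big]-\mathbb E_{\hat\pi^{-i}(s)}\big[(R^i+\gamma\hat PV^i)(s,a)\big].$$
On the good event, $|\Delta^i|\le2H\eta_2=\varepsilon/(4H)$.

Put $\tilde R=R+\Delta$. With the functions $V^i$, the expectations in (1) for $(\hat P,\tilde R,\hat\pi)$ equal those for $(P,R,\pi^*)$. Each $\hat\pi^i(s)$ is supported within the support of $\pi^{*i}(s)$. Hence $\hat\pi\in\Pi^{\rm Nash}(\hat P,\tilde R)$. The reward $\hat R=\tilde R/2$ lies in $[-1,1]$ and has the same equilibria, so it belongs to $\mathcal R(\hat P,\hat\pi)$.

By Lemma E.2, the values of any profile in $(P,R)$ and in $(\hat P,\tilde R)$ differ by at most $2H^{3/2}\eta_1+H\|\Delta\|_\infty\le\varepsilon/2$. Every equilibrium of $(\hat P,\hat R)$ therefore has true gap at most $\varepsilon$. ∎

## E Technical results

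**Lemma E.1.** Draw $m$ samples from a product of distributions $p_j$ on $d_j$ points, and let $\hat p_j$ be the empirical marginals. With probability at least $1-\delta$,
$$\sum_jh^2(\hat p_j,p_j)\le\frac2m\Big(\sum_jd_j+\log\frac1\delta\Big).$$

*Proof.* Agrawal (2020) proves $\mathbb E\,e^{t\,\mathrm{KL}(\hat p_j\|p_j)}\le(1-t/m)^{-(d_j-1)}$ for $0\le t<m$. Take $t=m/2$ and multiply over the independent coordinates. Markov's inequality and $h^2\le\mathrm{KL}$ finish the proof. ∎

**Lemma E.2 (Simulation lemma).** Consider two pairs of a kernel and a profile. Suppose that at every state their laws of the joint action and next state are within Hellinger distance $\eta$. Then, for any common reward in $[-1,1]$, their values differ by at most $2H^{3/2}\eta$.

*Proof.* We may assume $\eta^2\le2$. Each step has Hellinger affinity $1-h^2/2\ge1-\eta^2/2$. By induction, the laws of the first $t+1$ steps have affinity at least $(1-\eta^2/2)^{t+1}$. Their $\ell_1$ distance is thus at most $2\eta\sqrt{t+1}$. By Cauchy–Schwarz, $\sum_{t\ge0}\gamma^t\sqrt{t+1}\le H^{3/2}$. ∎

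**Lemma E.3 (Warren, 1968; in this form, Goldberg and Jerrum, 1995).** Let $M\ge p$. Any $M$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8edM/p)^p$ sign vectors in $\{-1,0,1\}^M$.
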